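# A Short Proof of the Multistage Error Bound for Covariance Estimation with Nonnegative Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparsity and nonnegativity are useful priors for a large covariance matrix. Yan, Yang and Zhao (2025) combine them in a multistage estimator and bound its error by a geometrically decaying term plus an oracle term. Their proof tracks an enlarged support set and controls its size by induction over the stages. This paper shows that no such set is needed. The bound follows from a derivative along one line segment, one entrywise inequality, and the Cauchy–Schwarz inequality. The proof is self-contained, and the sparsity level never enters it. It also lowers the contraction parameter from $(2+\sqrt2)/6$ to $1/3$, allows any barrier parameter, and covers the usual SCAD and MCP penalties.

## 1 INTRODUCTION

When variables outnumber observations, accurate covariance estimation depends on structure. Two common assumptions are that most correlations vanish and that the others are positive, as is often observed for asset returns (Zhou et al., 2022).

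Yan et al. (2025) impose both through a folded concave penalty and a sign constraint, and they solve the resulting problem by majorization-minimization (MM). Their main result, Theorem 2, says that the error of the MM iterates decays geometrically to the oracle level.

Their proof adds the large entries of the current iterate to the true support and assumes that this set is small. It derives a crude error bound from the Karush–Kuhn–Tucker conditions and uses that bound to show that the next set is small. Once this induction is complete, a second decomposition yields the contraction.

In this paper, we obtain the contraction directly. The contributions are as follows:

- We prove the theorem without stage-dependent index sets, multipliers, a preliminary error bound, or an induction on cardinalities. The idea is to keep the noise and the penalty weight together. At a zero of the true matrix, the noise exceeds the weight by at most a fixed fraction of the previous error *in that same entry*.

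- We weaken the hypotheses. The earlier proof fixes a penalty constant at $\alpha=3$ and bounds the barrier parameter $\tau$. Ours works for all $\alpha>1$ and $\tau\ge0$, and for all $\alpha>0$ with the usual penalties. For general penalties with $\alpha<1$, we show that the bound is false.

## 2 RELATED WORK

**Positive Definite Covariance Estimation.** Rothman (2012) and Xue et al. (2012) study $\ell_1$-penalized estimators with a log-determinant barrier and an eigenvalue constraint, respectively. Wei and Zhao (2023) obtain the oracle rate with a folded concave penalty and MM. Yan et al. (2025) add nonnegativity. The estimator, the assumptions and the form of the bound below are theirs.

**Multistage Convex Relaxation.** The algorithm is the local linear approximation of Zou and Li (2008). Its stagewise analysis goes back to T. Zhang (2010) and was developed by Fan et al. (2018), Sun et al. (2018), Pan et al. (2021) and Ying et al. (2023). Enlarged supports are natural in those settings, where the loss has only restricted or local curvature. The present loss is strongly convex everywhere.

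We keep two ingredients from this literature: the basic inequality from strong convexity, and the bound on the weights over the true support (Pan et al., 2021; Yan et al., 2025, equations (52)–(54)). Off the support, equation (55) of Yan et al. charges noise to the previous error by counting large entries. We use a pointwise version of that idea, so that all entries can be treated in one sum.

**Penalties with Bounded Concavity.** Comparing the slope of the penalty derivative with the curvature of the loss is a familiar device (C.-H. Zhang, 2010; Loh and Wainwright, 2015). For singular value shrinkage, Wang et al. (2026) give a short proof that the MM map is a contraction when this derivative is Lipschitz with constant below one. They then analyze the fixed point separately. The assumptions of Yan et al. allow an arbitrarily steep derivative, so that argument does not give their theorem. We compare each iterate with the true matrix and need neither a Lipschitz condition nor a fixed point.

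## 3 NOTATION

All matrices are real, symmetric and $d\times d$, with $d\ge2$. The relations $X\succeq0$, $X\succ0$ and $X\ge0$ mean positive semidefinite, positive definite and entrywise nonnegative. We write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, $\|X\|_{\rm F}^2=\langle X,X\rangle$ and $\|X\|_{\max}=\max_{i,j}|X_{ij}|$.

The matrix $X_{\mathcal A}$ agrees with $X$ on the index set $\mathcal A$ and vanishes elsewhere. The positive part $t_+=\max(t,0)$ acts entrywise on matrices. The symbols $\lesssim$, $\asymp$ and $O_p$ have their usual meanings, with asymptotics taken as $d\to\infty$.

## 4 PROBLEM FORMULATION

Let $x\in\mathbb R^d$ have mean zero and covariance $\Sigma^\star\succ0$, with $\Sigma^\star\ge0$. We assume that its coordinates are sub-Gaussian: for a constant $\kappa>0$,

$$\mathbb E\exp(x_i^2/\kappa)\le2,\qquad i=1,\dots,d.\tag{1}$$

A Gaussian vector satisfies (1) with $\kappa=\frac83\max_i\Sigma^\star_{ii}$. From independent copies $x^{(1)},\dots,x^{(n)}$, form $S=\frac1{n-1}\sum_m x^{(m)}x^{(m)\top}$. For $\tau\ge0$ and $\lambda>0$, the estimation problem is

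$$\min_{\Sigma\succeq0,\ \Sigma\ge0}\ \frac12\|\Sigma-S\|_{\rm F}^2-\tau\log\det\Sigma+\sum_{i\ne j}p_\lambda(\Sigma_{ij}).\tag{2}$$

The barrier is omitted if $\tau=0$, and equals $+\infty$ at singular matrices if $\tau>0$. Of the conditions that Yan et al. place on the penalty, we need only the following.

**Assumption 1.** *The derivative $p'_\lambda:[0,\infty)\to[0,\lambda]$ is nonincreasing, and for some constants $\alpha,\gamma>0$,*

$$p'_\lambda(0)=\lambda,\qquad p'_\lambda(\alpha\lambda)\ge\lambda/\sqrt2,\qquad p'_\lambda(\gamma\lambda)=0.$$

## 5 OPTIMIZATION ALGORITHM

The MM algorithm for (2) starts at $\Sigma^0=I$. Stage $k\ge1$ sets $\Lambda^k_{ij}=p'_\lambda(\Sigma^{k-1}_{ij})$ for $i\ne j$ and $\Lambda^k_{ii}=0$. It then takes $\Sigma^k$ to be the minimizer of

$$f_k(\Sigma)=\frac12\|\Sigma-S\|_{\rm F}^2-\tau\log\det\Sigma+\sum_{i\neq j}\Lambda^k_{ij}\Sigma_{ij}\tag{3}$$

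over the closed convex set $\{\Sigma\succeq0,\ \Sigma\ge0\}$. The minimizer exists and is unique because $f_k$ is lower semicontinuous, strongly convex, and finite at $I$. It is positive definite if $\tau>0$.

## 6 ESTIMATION ERROR ANALYSIS

This section states the signal condition and the results. The proofs are in Section A.

### 6.1 Technical Assumptions

Let $\mathcal S=\{(i,j):i\ne j,\ \Sigma^\star_{ij}\ne0\}$, and let $\mathcal I$ be the set of diagonal positions.

**Assumption 2.** *For every $(i,j)\in\mathcal S$, we have $\Sigma^\star_{ij}\ge(\alpha+\gamma)\lambda$.*

### 6.2 Theoretical Results

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\alpha>1$. Put $\delta=1/\alpha$, and let $\tau\ge0$ be arbitrary. On the event $\mathcal J=\{\|S-\Sigma^\star\|_{\max}\le\lambda/\sqrt2\}$, for all $k\ge1$,*

$$\|\Sigma^k-\Sigma^\star\|_{\rm F}\le\underbrace{\delta^{k-1}\|\Sigma^1-\Sigma^\star\|_{\rm F}}_{\text{optimization error}}+\underbrace{\frac{\|(\Sigma^\star-S)_{\mathcal S\cup\mathcal I}\|_{\rm F}+\tau\|(\Sigma^\star)^{-1}\|_{\rm F}}{1-\delta}}_{\text{statistical error}}.\tag{4}$$

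*If $n\ge3\log d$ and $\lambda\ge10\kappa\sqrt{(\log d)/n}$, then $\mathbb P(\mathcal J)\ge1-2/d$.*

This contains Theorem 2 of Yan et al. Their statement leaves the constants implicit. Their proof uses the same event $\mathcal J$, takes $\alpha=3$ (Lemma C.2), and requires $n\gtrsim\log d$ and a sufficiently large constant in $\lambda$ (Lemma C.4). It gives $\delta=(2+\sqrt2)/6$. The right side of (4) increases with $\delta$, so our bound with $\delta=1/3$ implies theirs. Sections 7.1 and 7.2 treat $\alpha\le1$.

The rates follow as well. Let $s=\operatorname{card}(\mathcal S\cup\mathcal I)$ be the number of nonzero entries of $\Sigma^\star$. The diagonal is counted, as it is in the proofs of Yan et al.

**Corollary 2.** *Under all the conditions of Theorem 1, suppose that $\lambda\asymp\sqrt{(\log d)/n}$ and $\tau\|(\Sigma^\star)^{-1}\|_{\rm F}\lesssim\sqrt{s/n}$. Then, with probability at least $1-2/d$,*

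$$\|\Sigma^1-\Sigma^\star\|_{\rm F}\lesssim\sqrt{(s\log d)/n}.$$

**Corollary 3.** *Suppose in addition that the number of stages satisfies $K\ge1+\log(\lambda\sqrt n)/\log(1/\delta)$, a threshold of order $\log\log d$. Then*

$$\|\Sigma^K-\Sigma^\star\|_{\rm F}=O_p\big(\sqrt{s/n}\big).$$

## 7 EXTENSIONS

The results of this section are not used in Theorem 1. They are proved in Section B.

### 7.1 Penalties with Small $\alpha$

**Proposition 4.** *Theorem 1 and its corollaries remain true if the conditions $\alpha>1$ and $\delta=1/\alpha$ are replaced by either of the following:*

1. *$\alpha>0$ is arbitrary, and $p'_\lambda$ is Lipschitz with constant $\delta<1$.*
2. *$\alpha=1$, and $p'_\lambda(t)=\lambda w(t/\lambda)$ for a fixed continuous function $w$. Here $\delta<1$ depends only on $w$ and $\gamma$.*

The first case covers SCAD with parameter $a>2$ (Fan and Li, 2001), where $\delta=1/(a-1)$. It also covers MCP with parameter $\xi>1$ (C.-H. Zhang, 2010), where $p'_\lambda(t)=(\lambda-t/\xi)_+$ and $\delta=1/\xi$. The experiments of Yan et al. use MCP with $\xi=2.7$. This forces $\alpha<0.8$, so it lies outside their proof but within Proposition 4.

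### 7.2 Necessity of a Condition on $\alpha$

For general penalties, the range of $\alpha$ cannot be extended below one.

**Proposition 5.** *Fix $\alpha,\delta\in(0,1)$. Let $d$ be large and even, $n=d^3$, $\tau=0$ and $\lambda\asymp\sqrt{(\log d)/n}$. There are a smooth penalty and a Gaussian model satisfying Assumptions 1 and 2 such that, with probability tending to one, (4) fails for all sufficiently large $k$.*

### 7.3 General Convex Constraints

**Proposition 6.** *Drop the condition $\Sigma^\star\ge0$, and minimize over any closed convex set of positive semidefinite matrices containing $\Sigma^\star$. Replace matrix entries by their absolute values in the weights, in the last sum of (3), and in Assumption 2. Under Assumptions 1 and 2 with $\alpha>1$, the bound (4) holds with $\delta=1/\alpha$ for every $S$ such that $\|S-\Sigma^\star\|_{\max}\le\lambda/\sqrt2$.*

This applies to the unit-diagonal and sign-prior constraints, which Yan et al. propose without error bounds.

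## 8 CONCLUSION

The multistage error bound rests on two facts. Each subproblem is globally strongly convex, and the effect of a wrong weight is controlled by the previous error in the same entry. Using them directly removes the need to track supports, and it gives a better constant under weaker hypotheses.

## References

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

J. Fan, H. Liu, Q. Sun, and T. Zhang. I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Annals of Statistics*, 46(2):814–841, 2018.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

X. Pan, Q. Sun, and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. *Electronic Journal of Statistics*, 15(1):3287–3348, 2021.

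A. J. Rothman. Positive definite estimators of large covariance matrices. *Biometrika*, 99(3):733–740, 2012.

Q. Sun, K. M. Tan, H. Liu, and T. Zhang. Graphical nonconvex optimization via an adaptive convex relaxation. In *ICML*, pages 4810–4817, 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Wang, J. Zhang, Y. Yan, et al. Nonconvex singular-value shrinkage for low-rank image denoising: Global linear convergence and oracle error bounds. arXiv:2612.06100, 2026.

Q. Wei and Z. Zhao. Large covariance matrix estimation with oracle statistical rate via majorization-minimization. *IEEE Transactions on Signal Processing*, 71:3328–3342, 2023.

L. Xue, S. Ma, and H. Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association*, 107(500):1480–1491, 2012.

Y. Yan, Q. Yang, and Z. Zhao. Large covariance matrix estimation with nonnegative correlations. In *AISTATS*, PMLR 258:3502–3510, 2025.

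J. Ying, J. V. de M. Cardoso, and D. P. Palomar. Adaptive estimation of graphical models under total positivity. In *ICML*, pages 40054–40074, 2023.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38(2):894–942, 2010.

T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *Journal of Machine Learning Research*, 11:1081–1107, 2010.

R. Zhou, J. Ying, and D. P. Palomar. Covariance matrix estimation under low-rank factor model with nonnegative correlations. *IEEE Transactions on Signal Processing*, 70:4020–4030, 2022.

H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36(4):1509–1533, 2008.

# Supplementary Materials

## A PROOF OF STATISTICAL THEORY

Throughout, write

$$\Delta^k=\Sigma^k-\Sigma^\star,\qquad E=S-\Sigma^\star,\qquad V=\|E_{\mathcal S\cup\mathcal I}\|_{\rm F}+\tau\|(\Sigma^\star)^{-1}\|_{\rm F}.$$

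Let $R^k=E-E_{\mathcal S\cup\mathcal I}-\Lambda^k$. This is the noise at the zeros of $\Sigma^\star$, minus the weights.

### A.1 Proof of Theorem 1

**The error bound.** The segment from $\Sigma^\star$ to $\Sigma^k$ is feasible. Hence $\phi(u)=f_k(\Sigma^\star+u\Delta^k)$ is minimized over $[0,1]$ at $u=1$, and $\phi'(1)\le0$. Since $-\log\det$ is convex, $\phi''\ge\|\Delta^k\|_{\rm F}^2$. Therefore

$$\|\Delta^k\|_{\rm F}^2\le-\phi'(0)=\langle E-\Lambda^k+\tau(\Sigma^\star)^{-1},\Delta^k\rangle\le\langle R^k,\Delta^k\rangle+V\|\Delta^k\|_{\rm F}.\tag{5}$$

Assumption 1 and $\delta=1/\alpha$ give

$$\lambda/\sqrt2-\delta t\ \le\ p'_\lambda(t)\ \le\ \delta\big((\alpha+\gamma)\lambda-t\big)_+\qquad(t\ge0).\tag{6}$$

Indeed, the lower bound follows from monotonicity when $t\le\alpha\lambda$, and is negative otherwise. The upper bound is at least $\lambda$ when $t\le\gamma\lambda$, and $p'_\lambda(t)=0$ otherwise.

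We claim that on $\mathcal J$, every entry satisfies

$$R^k_{ij}\Delta^k_{ij}\le\delta\,|\Delta^{k-1}_{ij}|\,|\Delta^k_{ij}|.\tag{7}$$

On the diagonal, $R^k_{ij}=0$. Off the diagonal, apply (6) with $t=\Sigma^{k-1}_{ij}$:

- If $\Sigma^\star_{ij}>0$, Assumption 2 gives $|R^k_{ij}|=p'_\lambda(t)\le\delta(\Sigma^\star_{ij}-t)_+\le\delta|\Delta^{k-1}_{ij}|$.
- If $\Sigma^\star_{ij}=0$, then $\Delta^k_{ij}\ge0$ and $R^k_{ij}\le\lambda/\sqrt2-p'_\lambda(t)\le\delta t=\delta|\Delta^{k-1}_{ij}|$.

This proves (7). Summing it and applying Cauchy–Schwarz gives $\langle R^k,\Delta^k\rangle\le\delta\|\Delta^{k-1}\|_{\rm F}\|\Delta^k\|_{\rm F}$. By (5),

$$\|\Delta^k\|_{\rm F}\le\delta\|\Delta^{k-1}\|_{\rm F}+V.$$

Iterating this inequality proves (4).

**The probability of $\mathcal J$.** This is the standard Bernstein argument (Vershynin, 2018, Chapter 2), included for completeness. Fix $(i,j)$, let $Y=x_ix_j/\kappa$, and let $\bar Y$ be its sample mean. Then

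$$E_{ij}=\kappa\,\frac{n(\bar Y-\mathbb EY)+\mathbb EY}{n-1}.\tag{8}$$

Since $|Y|\le(x_i^2+x_j^2)/(2\kappa)$, convexity and (1) give $\mathbb Ee^{|Y|}\le2$. In particular, $|\mathbb EY|\le1$. For $|u|\le1$, the exponential series gives

$$\mathbb Ee^{uY}\le1+u\,\mathbb EY+u^2\,\mathbb E(e^{|Y|}-1)\le e^{u\mathbb EY+u^2}.$$

Take $u=\sqrt{3(\log d)/n}\le1$. Markov's inequality applied to $e^{\pm nu(\bar Y-\mathbb EY)}$ yields

$$\mathbb P(|\bar Y-\mathbb EY|>2u)\le2e^{-nu^2}=2d^{-3}.$$

As $n\ge3\log2>2$, we have $n/(n-1)\le3/2$ and $1/(n-1)\le n^{-1/2}\le u$. Outside the event above, (8) therefore gives $|E_{ij}|\le4\kappa u\le\lambda/\sqrt2$. A union bound over the $d^2$ entries completes the proof. ∎

### A.2 Proof of Corollary 2

At the first stage, every off-diagonal weight equals $\lambda$. On $\mathcal J$, we thus have $|R^1_{ij}|=\lambda$ on $\mathcal S$ and $R^1_{ij}\Delta^1_{ij}\le0$ elsewhere. By (5),

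$$\|\Delta^1\|_{\rm F}\le\lambda\sqrt s+V.\tag{9}$$

On the same event, $V\le\lambda\sqrt s+\tau\|(\Sigma^\star)^{-1}\|_{\rm F}$. The conditions on $\lambda$ and $\tau$ give the claim. ∎

### A.3 Proof of Corollary 3

The choice of $K$ gives $\delta^{K-1}\lambda\le n^{-1/2}$. By (4) and (9), on $\mathcal J$,

$$\|\Delta^K\|_{\rm F}\le\sqrt{s/n}+2V/(1-\delta).$$

Since $\mathbb EY^2\le2\,\mathbb E(e^{|Y|}-1)\le2$, identity (8) gives

$$\mathbb E E_{ij}^2=\kappa^2\,\frac{n\operatorname{Var}Y+(\mathbb EY)^2}{(n-1)^2}\le\frac{2n\kappa^2}{(n-1)^2}\le\frac{5\kappa^2}{n}.\tag{10}$$

Summing over $\mathcal S\cup\mathcal I$, Markov's inequality and the condition on $\tau$ show that $V=O_p(\sqrt{s/n})$. Since $\mathbb P(\mathcal J)\to1$, the result follows. ∎

## B PROOF OF THE EXTENSIONS

### B.1 Proof of Proposition 4

Section A uses the relation $\delta=1/\alpha$ only to obtain (6). It therefore suffices to verify (6) with some $\delta<1$.

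In the first case, the Lipschitz condition together with $p'_\lambda(0)=\lambda$ and $p'_\lambda(\gamma\lambda)=0$ gives $\lambda-\delta t\le p'_\lambda(t)\le\delta(\gamma\lambda-t)_+$. This implies (6).

In the second case, take

$$\delta=\max\Big\{\frac1{\sqrt2},\ \max_{0\le v\le\gamma}\frac{w(v)}{1+\gamma-v}\Big\}.$$

The ratio is continuous, is below one for $v<\gamma$, and vanishes at $v=\gamma$. Hence $\delta<1$. The upper bound in (6) holds by construction. The lower bound follows from monotonicity for $t\le\lambda$, and is negative for $t>\lambda$. ∎

### B.2 Proof of Proposition 5

Put $\epsilon=(1-\alpha)/2$ and $\gamma=1$. Let $p'_\lambda(t)=\lambda w(t/\lambda)$, where $w$ is smooth and nonincreasing, equals one on $[0,1-\epsilon]$, and vanishes on $[1,\infty)$. Let $\Sigma^\star$ be block diagonal, with $2\times2$ blocks having unit diagonal and off-diagonal entry $(1+\alpha)\lambda$. Both assumptions hold, $\Sigma^\star\succ0$ for large $d$, and $\operatorname{card}(\mathcal S)=d$.

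By (10), $\mathbb E\|E\|_{\rm F}^2\lesssim d^2/n\to0$. Also $\|\Sigma^\star-I\|_{\rm F}\le2\lambda\sqrt d\to0$. So $\|S-I\|_{\rm F}<1$ with probability tending to one, and we work on this event.

The matrix $(S-\Lambda^k)_+$ minimizes $f_k$ over all nonnegative matrices. Its Frobenius distance from $I$ is at most $\|S-I\|_{\rm F}<1$, so it is positive definite. It therefore equals $\Sigma^k$.

Consider $(i,j)\in\mathcal S$ with $E_{ij}\le\epsilon\lambda$. If $\Lambda^k_{ij}=\lambda$, then $\Sigma^k_{ij}\le(\alpha+\epsilon)\lambda=(1-\epsilon)\lambda$, and so $\Lambda^{k+1}_{ij}=\lambda$. Since $\Lambda^1_{ij}=\lambda$, this weight never changes. Thus $|\Delta^k_{ij}|\ge(1-\epsilon)\lambda\ge\lambda/2$ for every $k$.

By (10), $V^2=O_p(d/n)$. The number of pairs in $\mathcal S$ with $E_{ij}>\epsilon\lambda$ is at most $V^2/(\epsilon\lambda)^2=O_p(d/\log d)$. With probability tending to one, therefore,

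$$\inf_{k\ge1}\|\Delta^k\|_{\rm F}\ge\lambda\sqrt d/4\asymp\sqrt{(d\log d)/n}.$$

As $k\to\infty$, the right side of (4) tends to $V/(1-\delta)=O_p(\sqrt{d/n})$, which is of smaller order. ∎

### B.3 Proof of Proposition 6

The segment from $\Sigma^\star$ to $\Sigma^k$ is still feasible, and $\phi(u)-\frac12u^2\|\Delta^k\|_{\rm F}^2$ is still convex. Using one-sided derivatives, we again get $\|\Delta^k\|_{\rm F}^2\le-\phi'(0+)$.

In the last expression of (5), the summand $R^k_{ij}\Delta^k_{ij}$ becomes $-\Lambda^k_{ij}\operatorname{sign}(\Sigma^\star_{ij})\Delta^k_{ij}$ on $\mathcal S$. At the zeros of $\Sigma^\star$, it becomes $E_{ij}\Delta^k_{ij}-\Lambda^k_{ij}|\Delta^k_{ij}|$. By (6) with $t=|\Sigma^{k-1}_{ij}|$, both are at most $\delta|\Delta^{k-1}_{ij}||\Delta^k_{ij}|$. Cauchy–Schwarz and iteration give (4) as in Section A.1. ∎
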